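# Beyond Quadratic Approximation: Wide Two-Layer Networks Learn Low-Rank Polynomials from $d^{p/2}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Lee showed that a wide two-layer network can be trained in a regime governed by its quadratic Taylor term. There, every second-order stationary point learns low-rank polynomials of degree $p$ from $\tilde O(d^{p-1})$ isotropic samples. Later work obtained $\tilde O(d^{\lceil p/2\rceil})$ for the Taylor model of a three-layer network, under an eigenvalue assumption.

We prove the bound $\tilde O(d^{p/2})$ for the two-layer network itself, for every $p\ge2$, with arbitrary labels and without isotropy. More precisely, suppose the inputs have unit norm and the target is built from linear forms that have norm at most $R$ and are bounded on the data. We construct a regularizer under which every approximate second-order stationary point has excess risk $\epsilon$ after $\tilde O(R^p/\epsilon^2)$ samples, for every input distribution. The corresponding kernel bound is $R^{2p}/\epsilon^2$. The main step is a distribution-free Rademacher bound for a semidefinite relaxation of odd-order tensors. If noisy XOR is as hard as conjectured, no polynomial-time learner has a smaller exponent.

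## 1 Introduction

A wide network trained close to its initialization behaves like a kernel method with the neural tangent kernel (NTK) (Jacot et al., 2018). A standard test of whether training can do better is the family of low-rank polynomials
$$
f_\star(x)=\sum_{k}\alpha_k(\beta_k^\top x)^p,\qquad \|x\|=1,\quad\|\beta_k\|\le R,\quad \sum_k|\alpha_k|=O(1),
$$
scaled so that the projections $\beta_k^\top x$ are of order one. For inputs spread over the sphere in $\mathbb R^d$, this means $R\asymp\sqrt d$. The NTK analysis requires $R^{2p}$ samples (Arora et al., 2019).

Bai and Lee (2020) cancel the linear term of the network by sign randomization. Their main theorem says that every second-order stationary point (SOSP) of a regularized risk competes with the best quadratic model. For isotropic inputs this saves one factor of $d$. Chen et al. (2020) add a frozen, whitened layer and reach the exponent $\lceil p/2\rceil$. For cubic polynomials, both results need $d^2$ samples.

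In this paper we obtain the exponent $p/2$ with two layers, again at every SOSP.

| Work | Predictor | Samples for $R\asymp\sqrt d$ | Condition on the inputs |
|---|---|---|---|
| Arora et al. (2019) | NTK regime | $d^p/\epsilon^2$ | none |
| Bai and Lee (2020) | randomized two-layer net | $d^{p-1}/\epsilon^2$ | isotropy |
| Nichani et al. (2022) | two-layer net | $d^{p-1}/\epsilon^2$ | uniform on the sphere |
| Chen et al. (2020) | three-layer Taylor model | $d^{\lceil p/2\rceil}/\epsilon^4$ | feature covariance bounded below |
| **Theorem 6** | two-layer net | $d^{p/2}/\epsilon^2$ | light tails of the $\beta_k^\top x$ only |

The table omits logarithms. Our construction has two parts. We pull the weights toward a *trainable center*, which turns the quadratic Taylor term into a model of degree $p$. We then penalize that center for violating matrix inequalities that every bounded target satisfies.

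Our contributions are the following.

- **Optimization.** Every approximate SOSP of the regularized network risk approximately solves a convex problem over positive semidefinite matrices (Section 4).
- **Generalization.** Solutions of this problem generalize from $\tilde O(R^p/\epsilon^2)$ samples under every input distribution (Section 5). For odd $p$, we know of no earlier polynomial-time learner, neural or otherwise, with this guarantee. A variant that needs only second moments gives the exponent of Chen et al. without their covariance assumption, and with $\epsilon^{-2}$ in place of $\epsilon^{-4}$.
- **Optimality.** A smaller exponent would contradict the noisy $p$-XOR hypothesis (Section 6).

The gain comes from the regularizer, which is more elaborate than that of Bai and Lee and has auxiliary variables. We make no claim about unregularized gradient descent. Our comparators are the polynomials for which the works above derive sample complexities, rather than all quadratic models. The required width is a large polynomial for each fixed $p$.

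### 1.1 Prior work

**Taylor models beyond the NTK.** Randomized coupling goes back to Allen-Zhu et al. (2019). We follow the plan of Bai and Lee (2020): analyze a clean model, couple it to the network, and bound its complexity through operator norms. Whitening with unlabeled data comes from Chen et al. (2020), and Foygel et al. (2011) use a related smoothed weighting for matrices. Nichani et al. (2022) use regularizers to steer the weights into good subspaces.

**Gaussian inputs.** When the inputs are Gaussian and the labels follow the model, fewer samples can suffice (Chen and Meka, 2020; Damian et al., 2022, 2023). Those results use both assumptions and are not comparable with ours.

**Tensor completion and refutation.** Barak and Moitra (2016) obtain the exponent $p/2$ for uniformly sampled tensor entries by bounding the Rademacher complexity of a sum-of-squares norm. We borrow this strategy. We also borrow their Cauchy–Schwarz step, which originates in the refutation of random formulas (Coja-Oghlan et al., 2007). Foster and Risteski (2019) prove fast rates for uniform and Gaussian measurements.

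Closest to our generalization bound, Abascal et al. (2021) refute odd-arity XOR with random signs on an arbitrary hypergraph. They split the hypergraph into heavy and light parts. Our inputs are arbitrary vectors, so we replace that split by an operator inequality (Lemma 9). We must also carry constraints imposed on one sample over to fresh points.

**Landscape analysis.** The null-vector argument in Lemma 1 is standard for factorized semidefinite programs (Burer and Monteiro, 2003; Journée et al., 2010). Du and Lee (2018) use it for quadratic networks.

## 2 Preliminaries

**Problem setup.** Let $P$ be any distribution of pairs $(x,y)$ with $x$ in
$$
\mathcal X=\{x\in\mathbb R^d:\ \|x\|=1,\ x_d=1/\sqrt2\}.
$$
The last coordinate supplies a bias. A raw input $\bar x$ on a sphere is mapped to $(\bar x/\|\bar x\|,1)/\sqrt2$.

We receive $n$ labeled examples $(x_i,y_i)$ and $2n$ unlabeled inputs $z_1,\dots,z_{2n}$, all independent. These can be obtained from $3n$ examples by discarding labels.

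As in Bai and Lee (2020), the loss $\ell(y,\cdot)$ is nonnegative and convex, its first three derivatives are bounded by one, and $\ell(y,0)\le1$. We write
$$
L(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)),\qquad L_P(f)=\mathbb E_P\,\ell(y,f(x)).
$$

**Over-parametrized two-layer network.** The predictor is
$$
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m o_j\,\sigma\big((w_{0,j}+w_j)^\top x\big).
$$
The signs $o_j$ and the initial weights $w_{0,j}$ are fixed. All entries of $W=[w_1,\dots,w_m]$ are trained.

**Assumption.** The activation $\sigma$ is $C^2$, is not a polynomial, and has a Lipschitz second derivative.

Examples are the cubic ReLU, softplus and tanh.

### 2.1 Notation

We fix $q=\lfloor p/2\rfloor\ge1$. Constants $C,c>0$ depend only on $q$ and $\sigma$. For a confidence parameter $\delta\in(0,1/2)$, we put $\iota=C_0\log(nd/\delta)$, where $C_0$ is a large constant.

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\otimes$ for the Kronecker product and $M_-\succeq0$ for the negative part of a symmetric matrix $M$. A *$\gamma$-SOSP* is a point where the gradient has norm at most $\gamma$ and the Hessian is $\succeq-\gamma I$.

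## 3 Escaping the quadratic model via a trainable center

The quadratic Taylor term of a neuron is $\frac12\sigma''(w_{0,j}^\top x)(w_j^\top x)^2$. When Bai and Lee express $(\beta^\top x)^p$, the trained weights supply two of the $p$ factors. Random features supply the rest, at the usual kernel cost. We make $w_j$ depend on $w_{0,j}$ through shared parameters, so that all $p$ factors are learned.

**The clean model.** Let $A(x)=x^{\otimes q}(x^{\otimes q})^\top$. A *column* is a triple $\theta=(u,V,s)$, where $u\in\mathbb R^d$, $V$ is a symmetric $d^q\times d^q$ matrix, and $s\in\mathbb R$. We identify the space of columns isometrically with $\mathbb R^N$. For a matrix $\Theta$ with columns $(u_r,V_r,s_r)$, define
$$
g_\Theta(x)=\sum_r(u_r^\top x)\,\langle V_r,A(x)\rangle .
$$
The trained matrix has $N+1$ columns. Matrices used for comparison may have any finite number.

View $V_r$ as a tensor of order $2q$ with fibers $V_{r,J}\in\mathbb R^d$, indexed by $J\in[d]^{2q-1}$. With $x^J=\prod_kx_{J_k}$, we have $\langle V_r,A(x)\rangle=\sum_Jx^J\,V_{r,J}^\top x$. Lemma 10 gives explicit polynomials $c_J$ such that
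$$
\mathbb E_{w\sim\mathcal N(0,I)}\big[c_J(w)\,\sigma''(w^\top x)\big]=x^J\qquad(x\in\mathcal X). \tag{1}
$$

**Symmetric initialization and center.** Let $G=(N+1)d^{2q-1}$ be the number of pairs $(r,J)$, and let $m=4GM$ for an integer $M$. Index the neurons by $j=(r,J,i,\tau,\tau')$, with $i\in[M]$ and $\tau,\tau'\in\{\pm1\}$.

For each $(r,J,i)$, draw an independent vector from $\mathcal N(0,I_d)$ and use it as $w_{0,j}$ for all four sign choices. Set $o_j=\tau\tau'$. The center is the linear map
$$
(\mathcal C\Theta)_j=\omega\big(\tau u_r+\tau'c_J(w_{0,j})V_{r,J}\big),\qquad\omega=\sqrt G\,m^{-1/4}.
$$
At $W=\mathcal C\Theta$, the four signs cancel the constant and linear Taylor terms. By (1), the quadratic term has expectation $g_\Theta$.

### 3.1 Learning centered neural nets

**Complexity.** Fix norm budgets $a,b\ge1$ with $a\le b^2$. Define
$$
\hat S_u=\frac1{2n}\sum_{i=1}^{2n}z_iz_i^\top+a^{-2}I,\qquad \hat S_v=\frac1{2n}\sum_{i=1}^{2n}A(z_i)+b^{-2}I,
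$$
$$
\Omega(\Theta)=\sum_r\Big(u_r^\top\hat S_uu_r+\langle V_r,\hat S_v\rangle^2+s_r^2\Big).
$$

**Constraints.** Put
$$
X=\sum_rV_r\otimes V_r,\qquad\rho(x)=\sum_r\langle V_r,A(x)\rangle V_r,\qquad\rho_0=\sum_rs_rV_r .
$$
We call $\Theta$ *0-feasible* if $X\succeq0$. We call it *1-feasible* if, in addition,
$$
\rho(z_i)\preceq\rho_0\qquad\text{for all }i\le2n. \tag{2}
$$
These are moment and localizing constraints of sum-of-squares type. They hold if every column is a multiple of some $(u,vv^\top,1)$ with $|v^\top z_i^{\otimes q}|\le1$ for all $i$.

**Regularized risk.** A switch $\chi\in\{0,1\}$ selects the notion of feasibility. The main case is $\chi=1$. Let
$$
\Pi(\Theta)=\operatorname{tr}\big[(X_-)^4\big]+\chi\sum_{i=1}^{2n}\operatorname{tr}\big[((\rho_0-\rho(z_i))_-)^4\big],
$$
$$
\mathcal R(\Theta)=\lambda\Omega(\Theta)+2d^{8q}\,\Pi(\Theta)+\eta\|\Theta\|^4 .
$$
We minimize, jointly over $W$ and $\Theta$,
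$$
L_\lambda(W,\Theta)=L(f_W)+\mathcal R(\Theta)+\eta m^2\|W-\mathcal C\Theta\|^4 .
$$
Only $f_W$ is used for prediction. Approximate stationarity is measured in the coordinates $\xi=(\Theta,\Gamma)$, where $\Gamma=\sqrt m(W-\mathcal C\Theta)$. This change of variables is linear and invertible, so it does not affect exact SOSPs.

## 4 Optimization

### 4.1 Landscape of the clean risk

Let $F(\Theta)=L(g_\Theta)+\mathcal R(\Theta)$. This is a convex function of $\Theta\Theta^\top$, which gives a descent direction at every suboptimal point.

**Lemma 1 (Landscape of $F$).** Let $\Theta\in\mathbb R^{N\times(N+1)}$, and let $\zeta$ be a unit vector with $\Theta\zeta=0$. For every $\Theta_\star$ with columns $\theta_k$,
$$
\sum_k\nabla^2F(\Theta)[\theta_k\zeta^\top,\theta_k\zeta^\top]\le\langle\nabla F(\Theta),\Theta\rangle-2\big(F(\Theta)-F(\Theta_\star)\big).
$$

The proof is in Appendix B.1.

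### 4.2 Landscape of the neural net risk

**Theorem 2 (Optimization of $L_\lambda$).** Let $\lambda\ge0$, $\eta\in(0,1]$ and $m\ge Cd^{24q}\delta^{-2}\eta^{-28}$. With probability at least $1-\delta$, every $c\eta^2$-SOSP $(\hat W,\hat\Theta)$ of $L_\lambda$ satisfies
$$
F(\hat\Theta)\le\inf_{\Theta_\star}F(\Theta_\star)+\eta,\qquad|L_P(f_{\hat W})-L_P(g_{\hat\Theta})|\le\eta .
$$

**Proof sketch.** The quartic terms confine approximate stationary points to a ball. On that ball, the network risk and the clean risk have nearly the same gradient and Hessian, so Lemma 1 applies. The full proof is in Appendix B.3.

**Efficient optimization.** On the region visited by a descent method started at zero, the Hessian of $L_\lambda$ has a polynomially bounded Lipschitz constant (Appendix B.3). Hence a saddle-escaping method such as cubic-regularized Newton (Nesterov and Polyak, 2006) finds the required point in polynomially many steps.

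## 5 Generalization and Expressivity

### 5.1 Generalization

Define
$$
\kappa_1=\frac{ab^2\iota}n,\qquad\kappa_0=\frac{a^2b^2\iota}n .
$$
The next lemma is the core of the paper. It shows that constraint (2) saves a factor $a$ under every input distribution.

**Lemma 3 (Rademacher bound).** Suppose $\kappa_\chi\le1/2$, and let $\varepsilon_i$ be independent uniform signs. With probability at least $1-Cn^2d^{2q}e^{-\iota}$ over the inputs and signs, every $\chi$-feasible $\Theta$ satisfies
$$
\Big|\frac1n\sum_{i=1}^n\varepsilon_ig_\Theta(x_i)\Big|\le C\sqrt{\kappa_\chi}\;\Omega(\Theta).
$$

**Proof sketch.** Cauchy–Schwarz reduces the problem to a signed sum of terms $\langle\rho(x_i),T_{x_i}\rangle$, where $T_x$ is a slice of a random tensor. For general inputs, some slices have very large norm. We dominate each slice by a matrix built from half of the unlabeled points, and split off a part of small norm. That part concentrates. Constraint (2) controls the rest, after a transfer to the other half of the unlabeled points. The full proof is in Appendix C.1.

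**Theorem 4 (Generalization of feasible models).** Suppose $\kappa_\chi\le1/2$. With probability at least $1-\delta$, every $\chi$-feasible $\Theta$ with $\Omega(\Theta)\le n$ satisfies
$$
|L_P(g_\Theta)-L(g_\Theta)|\le C\sqrt{\kappa_\chi}\,\big(\Omega(\Theta)+1\big).
$$

The proof is in Appendix C.2.

### 5.2 Expressivity and sample complexity

Consider finite sums
$$
f_\star(x)=\sum_k\alpha_k\,(u_k^\top x)\,(v_k^\top x^{\otimes q})\,(v_k'^\top x^{\otimes q})
$$
with $\sum_k|\alpha_k|\le B$, $\|u_k\|\le a$ and $\|v_k\|,\|v_k'\|\le b$. We define two classes of such sums.

- In $\mathcal F_1(a,b,B)$, each of the three factors of each term has absolute value at most one at $z_1,\dots,z_{2n}$.
- In the larger class $\mathcal F_0(a,b,B)$, each factor has mean square at most one over these points.

**Lemma 5 (Expressivity).** Every $f_\star\in\mathcal F_\chi(a,b,B)$ equals $g_{\Theta_\star}$ for a $\chi$-feasible $\Theta_\star$ with $\Omega(\Theta_\star)\le14B$ and $\|\Theta_\star\|^2\le6Bb^4$.

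**Theorem 6 (Main theorem).** Let $P$ be arbitrary, $B\ge1$ and $\epsilon\in(0,1)$. Set $\chi=1$, $\lambda=\epsilon/(50B)$ and $\eta=\epsilon/(200B^2b^8)$. Suppose
$$
n\ge\frac{CB^2\,ab^2\,\iota}{\epsilon^2},\qquad m\ge Cd^{24q}\delta^{-2}\eta^{-28}.
$$
Then, with probability at least $1-2\delta$, every $c\eta^2$-SOSP $(\hat W,\hat\Theta)$ of $L_\lambda$ satisfies
$$
L_P(f_{\hat W})\le\inf_{f_\star\in\mathcal F_1(a,b,B)}L(f_\star)+\epsilon .
$$
For $\chi=0$, the same statement holds with $\mathcal F_0$ in place of $\mathcal F_1$ and $a^2b^2$ in place of $ab^2$.

Both results are proved in Appendix C.3. For a fixed target, Chebyshev's inequality gives
$$
L(f_\star)\le L_P(f_\star)+\frac{1+\|f_\star\|_{L^2(P)}}{\sqrt{n\delta}}
$$
with probability $1-\delta$. So the theorem also bounds the excess population risk.

**Comparison with earlier bounds.** In the examples below, $\delta$ is a constant and $R\ge\sqrt2$. We take $b=R^q$, with $a=R$ for odd $p$ and $a=\sqrt2$ for even $p$. In both cases $ab^2=O(R^p)$. Missing factors are filled with the constant $1=\sqrt2\,x_d$.

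**Low-rank polynomials.** Let $f_\star=\sum_{k\le r}\alpha_k(\beta_k^\top x)^{p_k}$ with $p_k\le p$, $\|\beta_k\|\le R$ and $\|\alpha\|_1\ge1$. Suppose $P(|\beta_k^\top x|>t)\le2e^{-t}$ for all $t$. With probability $1-\delta$, every $|\beta_k^\top z_i|$ is at most $t_0=\log(4nr/\delta)$. Dividing each linear form by $t_0$ places $f_\star$ in $\mathcal F_1(a,b,t_0^p\|\alpha\|_1)$. Hence
$$
n=\tilde O\big(\|\alpha\|_1^2R^p/\epsilon^2\big)
$$
samples suffice. Nothing is assumed about $x$ in other directions. For $p=3$ and $R\asymp\sqrt d$, the bound is $d^{3/2}$, against $d^2$ in both Bai and Lee (2020) and Chen et al. (2020).

**Heavy-tailed targets.** Chen et al. normalize by $|\alpha_k|\le1$ and $\|(\beta_k^\top x)^{p_k}\|_{L^2(P)}\le1$. Each factor then has population mean square at most one. By Markov's inequality, with probability $1-\delta$ all empirical mean squares are at most $3r/\delta$. After rescaling, the case $\chi=0$ gives
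$$
n=\tilde O\big(\mathrm{poly}(r)\,R^{2\lceil p/2\rceil}/\epsilon^2\big)
$$
with no covariance assumption.

**Tensor completion under arbitrary sampling.** Encode an index $(i_1,\dots,i_p)\in[d_0]^p$ by the raw input $(e_{i_1},\dots,e_{i_p})\in\mathbb R^{pd_0}$. For $h\in[-1,1]^{d_0}$, the entry $h_{i_l}$ is a linear form in $x$ of norm at most $R=\sqrt{2pd_0}$. So $\tilde O(B^2d_0^{p/2}/\epsilon^2)$ entries, drawn from any distribution, suffice to compete with any tensor
$$
\sum_k\alpha_k\,h_{k,1}\otimes\dots\otimes h_{k,p},\qquad\|\alpha\|_1\le B,\quad\|h_{k,l}\|_\infty\le1 .
$$
This discrete case is the learning analogue of the theorem of Abascal et al. (2021).

## 6 Optimality of the exponent

Fix $p\ge3$. In the *noisy $p$-XOR problem*, indices are drawn uniformly from $[d_0]^p$, and the task is to distinguish two cases.

- In the null case, the labels are independent uniform signs.
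- In the planted case, they equal $\prod_lh_{l,i_l}$ for hidden uniform $h_l\in\{\pm1\}^{d_0}$, and each label is flipped with probability $1/10$.

A standard hypothesis, in the line of Feige (2002), is that for every $\gamma>0$ no polynomial-time algorithm achieves constant advantage from $O(d_0^{p/2-\gamma})$ examples.

**Proposition 7 (Conditional lower bound).** Assume this hypothesis, and let $\gamma>0$. Consider the logistic loss, and targets $f_\star$ that are products of $p$ linear forms, each of norm at most $R$ and bounded by one on the support of $P$. No polynomial-time learner using $O(R^{p-\gamma})$ samples can, for all such $P$ and $f_\star$, output with probability $0.9$ an efficiently computable $f$ with $L_P(f)\le L_P(f_\star)+0.1$.

Reductions of this kind are known (Barak and Moitra, 2016; Foster and Risteski, 2019). Appendix D gives the short proof for our setting.

## 7 Conclusion

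With a suitable regularizer, every second-order stationary point of a wide two-layer network learns bounded low-rank polynomials from $\tilde O(R^p/\epsilon^2)$ samples, under any input distribution. The dependence on $R$ is the square root of the kernel bound, and its exponent is conditionally optimal among efficient algorithms.

Two questions remain open. For odd $p$ and targets with only bounded second moments, we reach $R^{p+1}$ and do not know whether $R^p$ is possible. We also do not know whether a regularizer that treats each neuron separately can achieve our bound.

## References

- J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA 2021. arXiv:2009.08032.
- Z. Allen-Zhu, Y. Li, Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. NeurIPS 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML 2019.
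- Y. Bai, J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. ICLR 2020. arXiv:1910.01619.
- B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.
- M. Chen, Y. Bai, J. D. Lee, T. Zhao, H. Wang, C. Xiong, R. Socher. Towards understanding hierarchical learning: Benefits of neural representations. NeurIPS 2020. arXiv:2006.13436.
- S. Chen, R. Meka. Learning polynomials of few relevant dimensions. COLT 2020.
- A. Coja-Oghlan, A. Goerdt, A. Lanka. Strong refutation heuristics for random $k$-SAT. Combin. Probab. Comput., 2007.
- A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.
- A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS 2023.
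- S. Du, J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. ICML 2018.
- U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- D. Foster, A. Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. COLT 2019.
- R. Foygel, R. Salakhutdinov, O. Shamir, N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. NeurIPS 2011.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.
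- E. Nichani, Y. Bai, J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. NeurIPS 2022. arXiv:2206.03688.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Technical tools

### A.1 Matrix concentration

**Lemma 8.** Each displayed statement below holds with probability at least $1-2ke^{-\iota}$.

(a) For fixed symmetric $k\times k$ matrices $M_i$ and fixed $s>0$,
$$
\sum_i\varepsilon_iM_i\preceq\frac{\iota}{2s}\sum_iM_i^2+sI .
$$

(b) For fixed matrices $M_i$ of a common shape, with at most $k$ rows and columns,
$$
\Big\|\sum_i\varepsilon_iM_i\Big\|_{\rm op}^2\le2\iota\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|_{\rm op},\Big\|\sum_iM_i^\top M_i\Big\|_{\rm op}\Big\}.
$$

(c) For i.i.d. $k\times k$ matrices $Z_i,Z_i'$ lying between $0$ and $\beta I$, and $n'\le n$,
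$$
\sum_{i\le n'}Z_i\preceq2n\,\mathbb EZ_1+\beta\iota I,\qquad n\,\mathbb EZ_1\preceq2\sum_{i\le n}Z_i'+2\beta\iota I .
$$
In particular, $\sum_{i\le n'}Z_i\preceq4\sum_{i\le n}Z_i'+5\beta\iota I$.

*Proof.* Tropp (2012, Corollary 3.3) shows that $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ for fixed symmetric $H$ and random symmetric $Z$. Iterate this over independent $Z_i$, with $H=-\sum_i\log\mathbb Ee^{Z_i}$, and apply Markov's inequality. With probability at least $1-ke^{-\iota}$,
$$
\sum_iZ_i\preceq\sum_i\log\mathbb Ee^{Z_i}+\iota I .
$$
For (a), apply this to $(\iota/s)\varepsilon_iM_i$ and use $\log\cosh t\le t^2/2$. For (b), apply (a) to the symmetric dilations of the $M_i$ and optimize $s$. For (c), apply it to $Z_i/\beta$ and to $-Z_i'/\beta$. Use $\log M\preceq M-I$, together with $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$. ∎

### A.2 Splitting a matrix under an envelope

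**Lemma 9.** Let $T$ be symmetric, $H\succeq0$ and $t>0$. Suppose $\pm T\preceq H+tI$. Then there are symmetric matrices $\bar T,Y$, depending continuously on $(T,H)$, such that
$$
0\preceq Y\preceq tI,\qquad\bar T^2\preceq tY,\qquad\pm(T-\bar T)\preceq2H+Y,\qquad Y\preceq\frac2tT^2+2H .
$$

*Proof.* Put $K=H+tI$ and $D=tK^{-1}$. Define
$$
\bar T=DTD,\qquad Y=DTK^{-1}TD .
$$
Since $\|K^{-1/2}TK^{-1/2}\|_{\rm op}\le1$, we have $TK^{-1}T\preceq K$. Hence $0\preceq Y\preceq DKD\preceq tI$. Since $D^2\preceq D=tK^{-1}$, we also have $\bar T^2\preceq tY$.

Fix a vector $v$ and let $w=v-Dv=HK^{-1}v$. Then $w^\top Kw=v^\top H^2K^{-1}v\le v^\top Hv$. Therefore
$$
\begin{aligned}
|v^\top(T-\bar T)v|&=|w^\top Tw+2w^\top TDv|\\
&\le2w^\top Kw+\|K^{-1/2}TDv\|^2\le v^\top(2H+Y)v .
\end{aligned}
$$
Finally,
$$
v^\top Yv=\|K^{-1/2}T(v-w)\|^2\le\frac2t\|Tv\|^2+2w^\top Kw\le v^\top\Big(\frac2tT^2+2H\Big)v .\qquad∎
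$$

### A.3 Expressing monomials with random features

**Lemma 10.** There are polynomials $c_J$ satisfying (1). Their Gaussian moments of any fixed order are bounded independently of $d$ and $J$.

*Proof.* The function $\sigma''$ is Lipschitz and is not a polynomial. So for some $k\ge2q-1$, its Hermite coefficient $\hat\sigma_k=\mathbb E_{t\sim\mathcal N(0,1)}[\sigma''(t)\mathrm{He}_k(t)]$ is nonzero.

For unit $x$, we have $\mathrm{He}_k(w^\top x)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}x^\alpha\mathrm{He}_\alpha(w)$. Orthogonality gives $\mathbb E[\mathrm{He}_\alpha(w)\sigma''(w^\top x)]=\hat\sigma_kx^\alpha$ whenever $|\alpha|=k$.

Let $\alpha$ be the multi-index of the monomial $x^Jx_d^{k-2q+1}$. Since $x_d=2^{-1/2}$, the polynomial $c_J=2^{(k-2q+1)/2}\mathrm{He}_\alpha/\hat\sigma_k$ satisfies (1). It has degree $k$ and involves at most $k$ coordinates, which gives the moment bounds. ∎

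## B Proofs for Section 4

### B.1 Proof of Lemma 1

The quantities $g_\Theta(x)$, $\Omega$, $X$, $\rho(x)$, $\rho_0$ and $\|\Theta\|^2$ are all linear in $Q=\Theta\Theta^\top$. The scalar function $t\mapsto\max(-t,0)^4$ is convex and $C^3$, so $M\mapsto\operatorname{tr}[(M_-)^4]$ is convex and $C^3$. Hence $F(\Theta)=\bar F(Q)$ for a convex $C^2$ function $\bar F$ on symmetric matrices.

Since $\Theta\zeta=0$, the Gram matrix of $\Theta+t\theta\zeta^\top$ is $Q+t^2\theta\theta^\top$. Thus
$$
\nabla^2F(\Theta)[\theta\zeta^\top,\theta\zeta^\top]=2\theta^\top\nabla\bar F(Q)\theta .
$$
Summing over the columns of $\Theta_\star$ gives $2\langle\nabla\bar F(Q),Q_\star\rangle$, where $Q_\star=\Theta_\star\Theta_\star^\top$. Also $\langle\nabla F(\Theta),\Theta\rangle=2\langle\nabla\bar F(Q),Q\rangle$. The claim is therefore the convexity inequality $\langle\nabla\bar F(Q),Q_\star-Q\rangle\le\bar F(Q_\star)-\bar F(Q)$. ∎

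### B.2 Coupling lemma

**Lemma 11.** Fix $x\in\mathcal X$ and let $E(\xi)=f_W(x)-g_\Theta(x)$. There is $\Delta(x)\ge0$, depending on the initialization, with $\mathbb E\Delta(x)^2\le CG^3m^{-1/2}$ and the following property. The Hessian $\nabla^2E$ is $\Delta(x)$-Lipschitz, and for all $\xi$,
$$
\|\nabla^kE(\xi)\|_{\rm op}\le\Delta(x)(1+\|\xi\|)^{3-k},\qquad k=0,1,2 .
$$

*Proof.* Write $t_j=w_{0,j}^\top x$ and $\pi_j=2+|c_J(w_{0,j})|$. The variables $\pi_j$, $\sigma'(t_j)$ and $\sigma''(t_j)$ have bounded moments of every fixed order. We have
$$
w_j^\top x=l_j+m^{-1/2}\Gamma_j^\top x,\qquad l_j=(\mathcal C\Theta)_j^\top x .
$$
Since $m^{-1/2}\le\omega$, both $|l_j|$ and $|w_j^\top x|$ are at most $\omega\pi_j\|\xi\|$.

*Value and gradient at zero.* The sums of $\tau\tau'$, of $\tau$ and of $\tau'$ over the four sign choices vanish. So $E(0)=0$ and $\nabla_\Theta E(0)=0$. The gradient in $\Gamma$ has norm $\Delta_1=m^{-1}(\sum_j\sigma'(t_j)^2)^{1/2}$, and $\mathbb E\Delta_1^2\le C/m$.

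*Hessian at zero.* In a unit direction $\xi$, the second derivative of the network is $m^{-1/2}\sum_jo_j\sigma''(t_j)(w_j^\top x)^2$. We have
$$
|(w_j^\top x)^2-l_j^2|\le2\omega\pi_jm^{-1/2}\|\Gamma_j\| .
$$
By Cauchy–Schwarz, replacing $w_j^\top x$ with $l_j$ changes the second derivative by at most
$$
\Delta_2=\frac{2\omega}m\Big(\sum_j\sigma''(t_j)^2\pi_j^2\Big)^{1/2},\qquad\mathbb E\Delta_2^2\le\frac{C\omega^2}m .
$$
Now use $\sum_{\tau,\tau'}\tau\tau'(\tau\alpha+\tau'\beta)^2=8\alpha\beta$ and $8\omega^2/\sqrt m=2/M$. The remaining sum equals
$$
2\sum_{r,J}(x^J+e_{r,J})\,(u_r^\top x)(V_{r,J}^\top x),
$$
where $e_{r,J}$ is the error of the $M$-sample average in (1). The terms with $x^J$ sum to $2g_\Theta(x)$, which is the second derivative of the clean model. The other terms are bounded by $\Delta_3=2\sum_{r,J}|e_{r,J}|$, and $\mathbb E\Delta_3^2\le CG^2/M=4CG^3/m$.

*Lipschitz constant.* The Hessian of $g_\Theta(x)$ is constant. The Hessian of the network is Lipschitz with constant $\Delta_4=\mathrm{Lip}(\sigma'')\,m^{-1/2}\omega^3\sum_j\pi_j^3$. Moreover $\mathbb E\Delta_4^2\le Cm\omega^6=CG^3m^{-1/2}$.

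Take $\Delta=\Delta_1+\Delta_2+\Delta_3+\Delta_4$ and integrate along the segment from $0$ to $\xi$. ∎

### B.3 Proof of Theorem 2

Let $\gamma=c\eta^2$ and $\Delta_0=c\eta^7$. We have $G\le Cd^{4q}$. By Markov's inequality and the bound on $m$, with probability at least $1-\delta$,
$$
\frac1n\sum_i\Delta(x_i)^2+\mathbb E_{x\sim P}\,\Delta(x)^2\le\Delta_0^2 .
$$
Work on this event. Let $\xi=(\Theta,\Gamma)$ be a $\gamma$-SOSP, and put $\Xi=1+\|\xi\|$. We abbreviate $f=f_W(x)$ and $g=g_\Theta(x)$, and suppress the label in $\ell$.

**Localization.** Since $g$ is quadratic in $\xi$,
$$
\langle\nabla f,\xi\rangle=2f-2E+\langle\nabla E,\xi\rangle .
$$
Convexity gives $\ell'(f)f\ge\ell(f)-\ell(0)\ge-1$. The functions $\Omega$ and $\Pi$ are nonnegative and homogeneous, so their radial derivatives are nonnegative. Hence
$$
\gamma\|\xi\|\ge\langle\nabla L_\lambda,\xi\rangle\ge-2-3\Delta_0\Xi^3+4\eta\big(\|\Theta\|^4+\|\Gamma\|^4\big).
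$$
This gives $2\eta\|\xi\|^4\le6\Xi^3$, and therefore $\Xi\le25/\eta$.

**Closeness of landscapes.** The gradient of $\ell(f)-\ell(g)$ is $\ell'(f)\nabla E+(\ell'(f)-\ell'(g))\nabla g$. Its Hessian is
$$
\begin{aligned}
&\ell'(f)\nabla^2E+(\ell'(f)-\ell'(g))\nabla^2g\\
&\quad+\ell''(f)\big(\nabla f\nabla f^\top-\nabla g\nabla g^\top\big)+(\ell''(f)-\ell''(g))\nabla g\nabla g^\top .
\end{aligned}
$$
We have $\|\nabla g\|\le\Xi$ and $\|\nabla^2g\|_{\rm op}\le1$. By Lemma 11, the sample averages of both expressions have norm at most $6\Delta_0\Xi^5$.

Restricting to the $\Theta$ coordinates shows that $\Theta$ is a $\gamma'$-SOSP of $F$, where
$$
\gamma'=\gamma+6\Delta_0\Xi^5\le\eta^2/13
$$
if $c$ is small enough.

**Bounding the risk.** Suppose $\|\Theta_\star\|^4\le1/\eta$. Lemma 1 gives
$$
F(\Theta)-F(\Theta_\star)\le\frac{\gamma'}2\big(\|\Theta\|+\|\Theta_\star\|^2\big)\le\frac{13\gamma'}\eta\le\eta .
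$$
Any other $\Theta_\star$ has $F(\Theta_\star)>1\ge F(0)$, so it does not affect the infimum. Finally, $|L_P(f_W)-L_P(g_\Theta)|\le\Delta_0\Xi^3\le\eta$. ∎

**Smoothness for the running time.** We have $L_\lambda\ge0$ and $L_\lambda(0)\le1$. The set $\{L_\lambda\le1\}$ lies in the ball $\|\xi\|^4\le2/\eta$.

On any ball of polynomial radius, Lemma 11 and $\Delta(x_i)\le\sqrt n$ give a polynomial Lipschitz constant for the Hessian of the loss. The third derivative of $\operatorname{tr}[(M_-)^4]$ is given by second divided differences of $t\mapsto-4\max(-t,0)^3$ at the eigenvalues of $M$. These are at most $12\|M\|_{\rm op}$ in absolute value, so the Hessian of $\Pi$ also has a polynomial Lipschitz constant. The remaining terms are polynomials of degree at most four.

## C Proofs for Section 5

### C.1 Proof of Lemma 3

Write $\kappa=\kappa_1$, so that $\kappa_0=a\kappa$ and $\kappa\le1/2$. Since $1\le a\le b^2$, both $a^2\iota/n$ and $b^2\iota/n$ are at most $\kappa$. Split the unlabeled points into $z_1,\dots,z_n$ and $z_j'=z_{n+j}$ for $j\le n$.

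We apply Lemma 8 at most $Cn^2$ times, always with $k\le d^{2q}$. None of the events depends on $\Theta$. We work on their intersection.

**Step 1: whitening.** Let $S_u=\mathbb E[xx^\top]+a^{-2}I$ and $S_v=\mathbb E[A(x)]+b^{-2}I$. Lemma 8(c) gives $S_u\preceq2\hat S_u$ and $S_v\preceq2\hat S_v$.

Put $\psi(x)=S_u^{-1/2}x$. For the rest of this proof, substitute
$$
u_r\leftarrow S_u^{1/2}u_r,\qquad V_r\leftarrow S_v^{1/2}V_rS_v^{1/2},\qquad A(x)\leftarrow S_v^{-1/2}A(x)S_v^{-1/2},
$$
and let $\Omega$ keep its original value. Then $g_\Theta(x)=\sum_r(u_r^\top\psi(x))\langle V_r,A(x)\rangle$. The matrices $X,\rho(x),\rho_0$ change by congruences, so feasibility is preserved. In the new coordinates,
$$
\sum_r\|u_r\|^2\le2\Omega,\qquad\operatorname{tr}X\le4\Omega,\qquad\operatorname{tr}\rho_0\le2\Omega. \tag{3}
$$
The second bound uses $X\succeq0$ and $S_v\otimes S_v\preceq4\hat S_v\otimes\hat S_v$. The third follows from Cauchy–Schwarz, because $\operatorname{tr}X=\sum_r(\operatorname{tr}V_r)^2$.

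We also have $\|\psi(x)\|\le a$, $0\preceq A(x)\preceq b^2I$, $\mathbb E\psi\psi^\top\preceq I$ and $\mathbb EA\preceq I$. By Lemma 8(c), each of the three samples $(x_i)$, $(z_i)$, $(z_i')$ satisfies
$$
\frac1n\sum\psi\psi^\top\preceq3I,\qquad\frac1n\sum A\preceq3I. \tag{4}
$$
For all $x,x'$ and all symmetric $Y$, the definitions give
$$
\langle\rho(x),Y\rangle=\langle X,A(x)\otimes Y\rangle,\qquad\langle\rho(x),A(x')\rangle=\langle\rho(x'),A(x)\rangle. \tag{5}
$$
In particular, $\rho(x)\succeq0$ for every $x$.

**Step 2: Cauchy–Schwarz and decoupling.** Let $K(x,x')=\psi(x)^\top\psi(x')$. By (3),
$$
\Big(\frac1n\sum_i\varepsilon_ig_\Theta(x_i)\Big)^2\le2\Omega\sum_r\Big\|\frac1n\sum_i\varepsilon_i\langle V_r,A(x_i)\rangle\psi(x_i)\Big\|^2=2\Omega\sum_{i,j}e_{ij},
$$
where
$$
e_{ij}=n^{-2}\varepsilon_i\varepsilon_jK(x_i,x_j)\langle\rho(x_i),A(x_j)\rangle=e_{ji}.
$$
It suffices to show $\sum_{i,j}e_{ij}\le C\kappa_\chi\Omega$.

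Label the indices by distinct binary strings of length $\lceil\log_2n\rceil$. For each string $h$ of that length, let $\mathcal I_h$ contain the indices whose label has even inner product with $h$. There are fewer than $2n$ strings $h$, and exactly half of them separate any given pair $i\ne j$. Hence
$$
\sum_{i\ne j}e_{ij}=4\,\mathbb E_h\,S(\mathcal I_h),\qquad S(\mathcal I)=\sum_{i\in\mathcal I,\,j\notin\mathcal I}e_{ij}.
$$
We will bound the diagonal sum and each $S(\mathcal I_h)$. Fix $\mathcal I=\mathcal I_h$ and define
$$
T_x=\frac1n\sum_{j\notin\mathcal I}\varepsilon_jK(x,x_j)A(x_j),\qquad\text{so that}\qquad S(\mathcal I)=\frac1n\sum_{i\in\mathcal I}\varepsilon_i\langle\rho(x_i),T_{x_i}\rangle .
$$

**Step 3: the mean square of the slices.** Let $T=\frac1n\sum_{j\notin\mathcal I}\varepsilon_j\,\psi(x_j)\otimes A(x_j)$. By (4), both variance terms in Lemma 8(b) are at most $3a^2b^2/n$. So $\|T\|_{\rm op}^2\le6a\kappa$.

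We have $T_x^2=T^\top(\psi(x)\psi(x)^\top\otimes I)T$. Using (4) again,
$$
T_x^2\preceq6a^3\kappa I\quad\text{for all }x,\qquad\frac1n\sum_{i\le n}T_{z_i}^2\preceq18a\kappa I. \tag{6}
$$

**Step 4: the case $\chi=0$.** Apply Lemma 8(a) to the signs in $\mathcal I$, with $M_i=A(x_i)\otimes T_{x_i}/n$ and $s=3a\kappa$. By (4) and (6), $\sum_iM_i^2\preceq(18a^3b^2\kappa/n)I$. Pairing the resulting inequality with $X\succeq0$ gives $S(\mathcal I)\le6a\kappa\operatorname{tr}X$.

For the diagonal,
$$
\sum_ie_{ii}\le\frac{a^2}n\Big\langle X,\frac1n\sum_iA(x_i)\otimes A(x_i)\Big\rangle. \tag{7}
$$
By (4), this is at most $3a^2b^2\operatorname{tr}X/n\le3a\kappa\operatorname{tr}X$. Together with (3), this proves the case $\chi=0$. From now on, assume (2). In particular, $\rho_0\succeq0$.

**Step 5: the diagonal for $\chi=1$.** Apply Lemma 8(c) to $A(\cdot)\otimes A(\cdot)$, with $\beta=b^4$, to pass from $(x_i)$ to $(z_i)$ in (7). By (5), (2) and (4),
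$$
\sum_ie_{ii}\le\frac{a^2}n\Big(\frac4n\sum_{i\le n}\langle\rho(z_i),A(z_i)\rangle+\frac{5b^4\iota}n\operatorname{tr}X\Big)\le12\kappa\operatorname{tr}\rho_0+5\kappa^2\operatorname{tr}X .
$$

**Step 6: an envelope for the slices.** Define
$$
H_x=\frac{2\kappa}{a^2n}\sum_{j\le n}K(x,z_j')^2A(z_j')\succeq0 .
$$
Fix $i\in\mathcal I$ and condition on $x=x_i$. This point is independent of $(x_j,\varepsilon_j)_{j\notin\mathcal I}$ and of $(z_j')$. Apply Lemma 8(a) with $s=a$, and then Lemma 8(c) to $K(x,\cdot)^2A(\cdot)$ with $\beta=a^4b^2$. We obtain
$$
\pm T_x\preceq\frac{\kappa}{2a^2n}\sum_{j\notin\mathcal I}K(x,x_j)^2A(x_j)+aI\preceq H_x+\Big(\frac52\kappa^2+1\Big)aI .
$$
Since $\kappa\le1/2$,
$$
\pm T_x\preceq H_x+2aI\qquad\text{for }x=x_i,\ i\in\mathcal I. \tag{8}
$$

The envelope has a small pairing with $\rho(x)$, even at points $x$ where no constraint was imposed. Indeed, the symmetry in (5) lets us use (2) at the points $z_j'$. With (4), for every $x$,
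$$
\langle\rho(x),H_x\rangle=\frac{2\kappa}{a^2n}\sum_jK(x,z_j')^2\langle\rho(z_j'),A(x)\rangle\le6\kappa\langle\rho_0,A(x)\rangle .
$$
Averaging and applying (4) once more,
$$
\frac1n\sum_{i\le n}\langle\rho(x_i),H_{x_i}\rangle\le18\kappa\operatorname{tr}\rho_0,\qquad\frac1n\sum_{i\le n}\langle\rho(z_i),H_{z_i}\rangle\le18\kappa\operatorname{tr}\rho_0. \tag{9}
$$

**Step 7: splitting.** At each $x$ where $\pm T_x\preceq H_x+2aI$, let $\bar T_x,Y_x$ be given by Lemma 9 with $t=2a$. At all other $x$, set both to zero. Then, for every $x$,
$$
0\preceq Y_x\preceq2aI,\qquad\bar T_x^2\preceq2aY_x,\qquad Y_x\preceq\frac1aT_x^2+2H_x. \tag{10}
$$
The functions $x\mapsto\bar T_x$ and $x\mapsto Y_x$ depend only on $(x_j,\varepsilon_j)_{j\notin\mathcal I}$ and $(z_j')$.

Apply Lemma 8(a) to the signs in $\mathcal I$, with $M_i=A(x_i)\otimes\bar T_{x_i}/n$ and $s=\kappa$. By (10), $M_i^2\preceq2ab^2n^{-2}A(x_i)\otimes Y_{x_i}$. Therefore
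$$
\frac1n\sum_{i\in\mathcal I}\varepsilon_iA(x_i)\otimes\bar T_{x_i}\preceq\frac1n\sum_{i\in\mathcal I}A(x_i)\otimes Y_{x_i}+\kappa I .
$$
By (8) and Lemma 9, we also have $\pm(T_{x_i}-\bar T_{x_i})\preceq2H_{x_i}+Y_{x_i}$ for $i\in\mathcal I$. Pair the first inequality with $X\succeq0$ and the second with $\rho(x_i)\succeq0$. This gives
$$
S(\mathcal I)\le\kappa\operatorname{tr}X+\frac2n\sum_{i\in\mathcal I}\langle\rho(x_i),H_{x_i}+Y_{x_i}\rangle. \tag{11}
$$

**Step 8: transfer to the constrained points.** Condition on the variables that define $Y_x$. The points $(x_i)_{i\in\mathcal I}$ and $(z_i)_{i\le n}$ remain i.i.d. Apply Lemma 8(c) to $x\mapsto A(x)\otimes Y_x$, with $\beta=2ab^2$, and pair with $X$:
$$
\frac1n\sum_{i\in\mathcal I}\langle\rho(x_i),Y_{x_i}\rangle\le\frac4n\sum_{i\le n}\langle\rho(z_i),Y_{z_i}\rangle+10\kappa\operatorname{tr}X .
$$
Constraint (2) holds at the points $z_i$. With (10), (9) and (6), it gives
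$$
\frac1n\sum_{i\le n}\langle\rho(z_i),Y_{z_i}\rangle\le\frac1a\Big\langle\rho_0,\frac1n\sum_{i\le n}T_{z_i}^2\Big\rangle+36\kappa\operatorname{tr}\rho_0\le54\kappa\operatorname{tr}\rho_0 .
$$
Substituting these two bounds and (9) into (11),
$$
S(\mathcal I)\le21\kappa\operatorname{tr}X+468\kappa\operatorname{tr}\rho_0 .
$$
Together with Step 5 and (3), this gives $\sum_{i,j}e_{ij}\le C\kappa\Omega$. ∎

### C.2 Proof of Theorem 4

We return to the original coordinates. We have $xx^\top\preceq a^2\hat S_u$ and $A(x)\preceq b^2\hat S_v$. So every feasible $\Theta$ satisfies the crude bound
$$
|g_\Theta(x)|\le\Big(\sum_r(u_r^\top x)^2\Big)^{1/2}\langle X,A(x)\otimes A(x)\rangle^{1/2}\le ab^2\,\Omega(\Theta)\le n\,\Omega(\Theta).
$$
For $k\in[n]$, take suprema over $\chi$-feasible $\Theta$ with $\Omega(\Theta)\le k$, and define
$$
D_k=\sup\big|(L_P-L)(g_\Theta)-(L_P-L)(0)\big|,\qquad U_k=\sup\Big|\frac1n\sum_i\varepsilon_ig_\Theta(x_i)\Big| .
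$$
Given the unlabeled points, this class is fixed. The maps $t\mapsto\ell(y_i,t)-\ell(y_i,0)$ are contractions that vanish at zero.

Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor two. They give
$$
\mathbb E\,\Phi(D_k)\le\mathbb E\,\Phi(4U_k)
$$
for every convex nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$.

Let $C_1$ and $\delta'$ be the constant and the failure probability in Lemma 3. Take $\Phi(t)=\max\{t-4C_1k\sqrt{\kappa_\chi},0\}$. Then $\Phi(4U_k)$ vanishes on the event of Lemma 3 and is always at most $4nk$. By Markov's inequality and $\kappa_\chi\ge1/n$,
$$
\Pr\big[D_k>(4C_1+1)k\sqrt{\kappa_\chi}\big]\le4n^{3/2}\delta' .
$$
For large $C_0$, the sum of these probabilities over $k\in[n]$ is at most $\delta/2$. Hoeffding's inequality gives $|(L_P-L)(0)|\le\sqrt{\kappa_\chi}$ with probability at least $1-\delta/2$. Choosing $k=\max\{1,\lceil\Omega(\Theta)\rceil\}$ completes the proof. ∎

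### C.3 Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** For a term with parameters $(\alpha,u,v,v')$, put $v_\pm=(v\pm v')/2$ and use the two columns
$$
\sqrt{|\alpha|}\,\big(\pm\operatorname{sign}(\alpha)\,u,\ v_\pm v_\pm^\top,\ 1\big).
$$
They represent the term, because
$$
(v_+^\top x^{\otimes q})^2-(v_-^\top x^{\otimes q})^2=(v^\top x^{\otimes q})(v'^\top x^{\otimes q}).
$$
By convexity, $v_\pm$ satisfy the same norm and size bounds as $v$ and $v'$.

Each column contributes a positive semidefinite matrix to $X$. It contributes $|\alpha|(1-(v_\pm^\top z_i^{\otimes q})^2)v_\pm v_\pm^\top$ to $\rho_0-\rho(z_i)$, which is positive semidefinite when $\chi=1$.

Each column adds at most $(2+4+1)|\alpha|$ to $\Omega$. It adds at most $(a^2+b^4+1)|\alpha|\le3b^4|\alpha|$ to $\|\Theta_\star\|^2$. Summing over the columns gives the bounds. ∎

**Proof of Theorem 6.** Work on the events of Theorems 2 and 4. The assumption on $n$ makes $\kappa_\chi\le1/2$, and makes the factor $C\sqrt{\kappa_\chi}$ in Theorem 4 at most $\lambda$.

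Theorem 2 gives $F(\hat\Theta)\le F(0)+\eta\le2$. Hence $\Omega(\hat\Theta)\le2/\lambda$ and $\Pi(\hat\Theta)\le d^{-8q}$. So each penalized matrix is $\succeq-\nu I$, where $\nu=d^{-2q}$.

Append the column $(0,\sqrt\nu I,2\sqrt\nu)$ to $\hat\Theta$. Since $\operatorname{tr}A(z_i)=1$, this adds $\nu I$ to $X$ and to each $\rho_0-\rho(z_i)$. The new matrix is therefore $\chi$-feasible, and it represents the same function. Its complexity exceeds $\Omega(\hat\Theta)$ by at most $\nu(1+d^q)^2+4\nu\le8$.

Since $2/\lambda+8\le n$, Theorem 4 applies and gives
$$
L_P(g_{\hat\Theta})\le L(g_{\hat\Theta})+\lambda\big(\Omega(\hat\Theta)+9\big)\le F(\hat\Theta)+9\lambda .
$$
For $f_\star\in\mathcal F_\chi(a,b,B)$, take $\Theta_\star$ from Lemma 5. Then $\Pi(\Theta_\star)=0$. By both parts of Theorem 2,
$$
\begin{aligned}
L_P(f_{\hat W})&\le F(\Theta_\star)+9\lambda+2\eta\\
&\le L(f_\star)+14\lambda B+36\eta B^2b^8+9\lambda+2\eta\le L(f_\star)+\epsilon .\qquad∎
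\end{aligned}
$$

## D Proof of Proposition 7

Encode the XOR examples as in the tensor completion example, so that $R=\sqrt{2pd_0}$. Run the learner on $O(d_0^{p/2-\gamma/2})$ examples to obtain $f$. Consider the truncated loss $\bar\ell=\min\{\ell,2\log2\}$.

In the planted case, the target $f_\star=\prod_lh_{l,i_l}$ has logistic risk $\log(1+e^{-1})+0.1<0.42$. So, with probability $0.9$, the truncated risk of $f$ is below $0.52$.

In the null case, we claim that $\bar\ell(1,t)+\bar\ell(-1,t)\ge2\log2$ for every $t$. This is immediate if either term is truncated, and it follows from convexity otherwise. So the truncated risk of every $f$ is at least $\log2>0.69$.

Since $\bar\ell$ is bounded, a constant number of fresh examples estimates this risk to within $0.05$ with probability $0.99$. This distinguishes the two cases with constant advantage, which contradicts the hypothesis. ∎
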